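\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sY}{\mathbb{Y}}
\newcommand{\sH}{\mathbb{H}}
\newcommand{\rvx}{\mathbf{x}}
\newcommand{\rvy}{\mathbf{y}}
\newcommand{\rvz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\true}{\theta_{\mathrm{true}}}
\newcommand{\class}{\(\mathcal{SI}\)}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]

\begin{document}

\begin{frontmatter}

\title{From excess risk to the learnability frontier of hidden Markov models with any number of states}
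\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary hidden Markov model is identifiable when every state is visited, the transition matrix is invertible and the emission laws are distinct. The number of observations needed when these conditions are close to failing was known only for two hidden states. We determine it for every number $K$ of states. If the stationary probabilities are at least $\delta$, the determinant of the transition matrix is at least $\epsilon$ in modulus and the emission laws are $\zeta$-separated, then the threshold is $\delta^{-2}\epsilon^{-4}\zeta^{-(4K-2)}$. We find the minimax risks for the transition matrix and the emission laws on both sides of this threshold, up to constants depending only on $K$ and the mixing time. The emission laws need not be linearly independent. The upper bounds turn an oracle inequality into a parameter bound by way of Markov parameters. The lower bounds rest on a converse: for finite-alphabet models with stable predictors, the Kullback--Leibler divergence per observation is at most a constant times the squared distance between the laws of $2K-1$ consecutive outputs.
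\end{abstract}

\end{frontmatter}

\section{Introduction}

A hidden Markov model (HMM) fitted to one trajectory can be judged by how well it reproduces the law of the outputs, or by how close its transition matrix and emission laws are to the true ones. The law of a few consecutive outputs can be estimated from $N$ observations at rate $N^{-1/2}$ in any mixing model. The parameters, which matter when the hidden states are to be interpreted or decoded, can be arbitrarily hard to estimate.

They are identifiable if the hidden chain is ergodic, its transition matrix $T$ is invertible and the emission laws are distinct \citep{AHL}. Each condition can be close to failing. Let $\delta$, $\epsilon$ and $\zeta$ be lower bounds on the stationary probabilities, on $|\det T|$ and on the distances between emission laws. For two hidden states, \citet{AGN} located the frontier between learnable and unlearnable models: it lies at $N\asymp\delta^{-2}\epsilon^{-4}\zeta^{-6}$. Their proof uses an explicit reparametrization of the two-state chain. The problem for $K\ge3$ states has, to our knowledge, remained open. An additional difficulty appears there, since distinct emission laws can be linearly dependent. With binary outputs they always are.

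\textbf{Contribution}
We solve this problem for every $K$. We follow the route that \citet{PLLD} use for linear and bilinear systems: prove an oracle inequality for the minimizer of an empirical loss, read the excess risk as an $H_2$ distance between Markov parameters, and pass to the parameters by a growth condition. In that work the growth constant is a hypothesis. Here we determine its exact order for HMMs, and we prove that the route loses only constant factors.

\textbf{(1)} The frontier lies at
\[
N\asymp \delta^{-2}\epsilon^{-4}\zeta^{-(4K-2)}.
\]
Theorem~\ref{thm:main} gives the minimax risks above and below it. For two states, the risk for $T$ carries an extra factor $\max(\delta,\epsilon\zeta)$ \citep{AGN}. This gain disappears for every $K\ge3$.

\textbf{(2)} For two $K$-state models with finite alphabet and stable predictors, the Kullback--Leibler divergence per observation is bounded by a constant times the squared distance between the laws of $2K-1$ outputs (Theorem~\ref{thm:kl}). No identifiability is assumed. As a result, least squares on windows of length $2K-1$ is locally minimax at every such model and for every loss given by a pseudometric, up to a constant factor in the sample size.

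The longer proofs are given in full in Appendix~\ref{app}.

\textbf{Related work}
The closest result is that of \citet{AGN}, who also prove a bound like (2) for two-state models near the i.i.d.\ case. Their sequel \citep{AGN2} treats emission densities, again with two states. For general $K$, spectral methods \citep{MR,HKZ,AHK} and least squares on windows \citep{dCGL,Leh} have finite-sample parameter guarantees under linear independence of the emission laws. Models with fewer symbols than states have been treated under robust Kruskal-rank or structural conditions \citep{BCV,SKLV}. These works do not determine the minimax exponents.

The powers $2K-2$ and $2K-1$ of the separation are familiar from finite mixtures \citep{RSS,HK,WY}. \citet{Pham} recently obtained them as upper bounds for maximum likelihood in HMMs with location-type emissions. In mixture problems, identifiability comes from a known emission family or from repeated draws of one component. Neither is available here, so all the information has to pass through $T$.

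Several of our tools are borrowed. The diagonalization step is the usual one in spectral learning, and feature maps for HMMs appear in \citet{Song}. The exact form of Lemma~\ref{lem:window} is classical \citep{Paz}. Its proof and that of Lemma~\ref{lem:norms} use a triangular rescaling known from the study of matrix products \citep{Bochi}; see \citet{CS} for a recent uniform bound on such products. Our hard instances combine the Gauss--Radau modification of a Jacobi matrix \citep{Golub} with transition kernels that have polynomial eigenfunctions \citep{Lan}.

\textbf{Notation}.
Bold letters $\rvx,\rvy,\rvz$ denote random variables. We write $\one$ for the all-ones vector, $e_k$ for coordinate vectors and $\adj$ for the adjugate. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_F$ is the Frobenius norm. Throughout, $K\ge2$ and $L\triangleq 2K-1$.

\section{Problem Formulation}

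Let $\sY$ be a measurable space. A model $\theta=(\pi,T,\nu_1,\dots,\nu_K)$ consists of a $K\times K$ stochastic matrix $T$, a probability vector $\pi$ with $\pi^\top T=\pi^\top$, and probability laws $\nu_i$ on $\sY$. Under $\bP_\theta$, the hidden process $\rvx(t)$, $t\in\mathbb Z$, is the stationary Markov chain given by $(\pi,T)$. Given this chain, the outputs $\rvy(t)$ are independent with laws $\nu_{\rvx(t)}$. The set of all models is $\Theta_K$. We observe $\rvy(1),\dots,\rvy(N)$ under $\bP_{\true}$, with $N\ge4K$.

To compare emission laws, fix a measurable map $\Phi$ from $\sY$ into the unit ball of a separable Hilbert space $\sH$, and put $\mu_i=\int\Phi\,d\nu_i$. For a finite or countable alphabet, the \emph{one-hot} map $\Phi(y)=e_y$ makes $\|\mu_i-\mu_j\|$ the Euclidean distance between probability vectors. For the feature map of a bounded kernel, it is the maximum mean discrepancy.

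Let $\bar\Phi=(1,\Phi)\in\reals\oplus\sH$ and define
\begin{align*}
\rvz(t)&\triangleq\bar\Phi(\rvy(t))\otimes\dots\otimes\bar\Phi(\rvy(t+L-1)),\\
M(\theta)&\triangleq\E_\theta[\rvz(t)].
\end{align*}
For scalar $\Phi$ and $D=\diag(\mu_i)$, the entries of $M(\theta)$ are $\pi^\top TD^{w_1}\cdots TD^{w_L}\one$, $w\in\{0,1\}^L$. These are the Markov parameters of a bilinear system. We use that name in general, and write $\|\cdot\|_{H_2}$ for the Hilbert norm of the tensor product. The \emph{true error} and the \emph{empirical error} are
\begin{align*}
\cL(\theta)&\triangleq\E_{\true}\|\rvz(t)-M(\theta)\|_{H_2}^2,\\
\hat\cL_N(\theta)&\triangleq\frac1{N-L+1}\sum_{t=1}^{N-L+1}\|\rvz(t)-M(\theta)\|_{H_2}^2,
\end{align*}
so that the excess risk is
\begin{equation}\label{eq:excess}
\cL(\theta)-\cL(\true)=\|M(\theta)-M(\true)\|_{H_2}^2 .
\end{equation}
Given a set $\Theta\subseteq\Theta_K$ containing $\true$, let $\hat\theta_N\in\Theta$ be any measurable estimator with
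\begin{equation}\label{eq:erm}
\hat\cL_N(\hat\theta_N)\le\inf_{\theta\in\Theta}\hat\cL_N(\theta)+1/N .
\end{equation}
One exists because $M(\Theta)$ is separable.

We measure the parameter error by two pseudometrics that ignore the labels of the states:
\begin{align*}
d_T(\theta,\theta')&\triangleq\min_{\sigma}\max_{i,j}|T_{ij}-T'_{\sigma(i)\sigma(j)}|,\\
d_\mu(\theta,\theta')&\triangleq d_{\mathrm{Haus}}\bigl(\{\mu_i\}_{i=1}^K,\{\mu'_i\}_{i=1}^K\bigr).
\end{align*}
Here $\sigma$ runs over permutations and $d_{\mathrm{Haus}}$ is the Hausdorff distance in $\sH$.

We say that a function of $m$ outputs has \emph{size at most} $s$ if it equals $\langle H,\bar\Phi(y_1)\otimes\dots\otimes\bar\Phi(y_m)\rangle$ for a possibly complex tensor $H$ of norm at most $s$. Size bounds add under sums, and they multiply under products of functions of disjoint sets of outputs. The function $a+\langle u,\Phi\rangle$ has size at most $(|a|^2+\|u\|^2)^{1/2}$. If $h$ depends on at most $L$ consecutive outputs and has size at most $s$, then
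\begin{equation}\label{eq:test}
|\E_\theta h-\E_{\theta'}h|\le s\,\|M(\theta)-M(\theta')\|_{H_2}.
\end{equation}

\section{Class of Stable Predictors}

The class defined here is used only for lower bounds. Let $\sY$ be finite. For $y\in\sY$ and a word $w=y_1\dots y_m$, put
\[
A_y=T^\top\diag(\nu_1(y),\dots,\nu_K(y)),\quad A_w=A_{y_m}\cdots A_{y_1}.
\]
The probability of $w$ is $P_\theta(w)=\one^\top A_w\pi$. The optimal predictor is a nonlinear system on the probability simplex. If $s$ is the law of the current hidden state, then after the outputs $w$ the law of the next one is
\[
F_w(s)\triangleq A_ws/(\one^\top A_ws).
\]
The following is an HMM counterpart of the incrementally stable predictors of \citet{PLLD}.

\begin{Definition}[Class \class{} model]\label{def:class}
A model is of class \class{} with constants $C\ge1$, $\tau\in(0,1)$ and $p>0$ if it has the following two properties.

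\textbf{(Positive outputs)} $\nu_i(y)\ge p$ for all $i$ and $y$.

\textbf{(Incremental stability)} For all words $w$ and probability vectors $s,s'$,
\[
\|F_w(s)-F_w(s')\|_2\le C\tau^{|w|}\|s-s'\|_2 .
\]
\end{Definition}

\begin{lemma}\label{lem:class}
\textbf{(a)} If all $T_{ij}$ and all $\nu_i(y)$ are at least $p$, then the model is of class \class{} with constants depending only on $p$.

\textbf{(b)} If $|\sY|=2$, $|2\nu_i(y)-1|\le1/8$ and $T_{ij}\ge\pi_j/2$ for all $i,j,y$, then it is of class \class{} with constants $(\sqrt K,5/7,7/16)$.
\end{lemma}

Part (b) allows arbitrarily rare states. Neither part asks for an invertible $T$ or for distinct emission laws.

\section{Assumptions on Data and Features}

Fix an integer $t_0\ge1$, and let $\delta,\epsilon,\zeta\in(0,1]$.

\begin{Assumption}[Data generator]\label{as:data}
The model $\true$ lies in the set $\Theta(\delta,\epsilon,\zeta)$ of models such that
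\textbf{(1)} $\min_i\pi_i\ge\delta$,
\textbf{(2)} $|\det T|\ge\epsilon$,
\textbf{(3)} $\|\mu_i-\mu_j\|\ge\zeta$ for $i\ne j$, and
\textbf{(4)} any two rows of $T^{t_0}$ are within total variation distance $1/2$.
\end{Assumption}

For $K=2$ we have $\det T=1-T_{12}-T_{21}$, which is the quantity used by \citet{AGN}. A condition on the least singular value of $T$ is treated in Remark~\ref{rem:sv}. The next assumption is needed only for lower bounds. It holds for the one-hot map on any alphabet with at least two symbols.

\begin{Assumption}[Features]\label{as:feat}
There are $y_+,y_-\in\sY$ with $\|\Phi(y_+)-\Phi(y_-)\|\ge1$.
\end{Assumption}

For a pseudometric $d$, the minimax risk is
\[
\mathcal R_N(d)\triangleq\inf_{\tilde\theta}\sup_{\theta\in\Theta(\delta,\epsilon,\zeta)}\E_\theta\, d(\tilde\theta,\theta),
\]
where $\tilde\theta$ runs over all estimators based on the whole trajectory.

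\section{Main result}

\begin{Theorem}[Minimax risk]\label{thm:main}
Under Assumption~\ref{as:feat}, there is $c_K>0$, depending only on $K$, with the following property. Let $\delta,\epsilon,\zeta\in(0,c_K]$, $N\ge4K$ and
\[
r_N\triangleq\frac1{\sqrt N\,\delta\,\epsilon^2\,\zeta^{2K-1}} .
\]
Then
\begin{align}
\mathcal R_N(d_\mu)&\asymp\min\bigl\{1,\ \zeta r_N,\ \zeta r_N^{1/(2K-1)}\bigr\}&&(K\ge2),\label{eq:mainmu}\\
\mathcal R_N(d_T)&\asymp\min\{1,\ r_N\}&&(K\ge3).\label{eq:mainT}
\end{align}
The constants in the lower bounds depend only on $K$, and those in the upper bounds only on $K$ and $t_0$. The estimator \eqref{eq:erm} with $\Theta=\Theta(\delta,\epsilon,\zeta)$ attains both rates.
\end{Theorem}

The frontier is $r_N\asymp1$. When $r_N\ge1$, every estimator has worst-case error of constant order for $T$, and of order at least $\zeta$ for the emission laws. The last term in \eqref{eq:mainmu} equals $(N\delta^2\epsilon^4)^{-1/(4K-2)}$ and does not depend on $\zeta$.

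This section proves the upper bounds, and Section~\ref{sec:lower} the lower bounds. The first step is a bound on the excess risk.

\begin{Theorem}[Oracle inequality]\label{thm:oracle}
Let $\true\in\Theta$ satisfy Assumption~\ref{as:data}(4). For $\alpha\in(0,1)$, put
\[
\eta_N(\alpha)\triangleq36\cdot2^K\sqrt{(L+t_0)\ln(2/\alpha)/N}.
\]
Then
\[
\bP\Bigl(\cL(\hat\theta_N)\le\inf_{\theta\in\Theta}\cL(\theta)+\eta_N(\alpha)^2\Bigr)\ge1-\alpha .
\]
\end{Theorem}

To pass to the parameters, we construct unbiased estimates of the indicator of each hidden state from the $K-1$ outputs that follow it or precede it. This is where the determinant enters.

\begin{lemma}[State indicators]\label{lem:ind}
Let $\theta$ satisfy $\min_i\pi_i>0$ and $|\det T|\ge\epsilon$. Let $u\in\sH$ be a unit vector such that the numbers $d_i=\langle u,\mu_i\rangle$ are $\zeta_0$-separated. Then there are functions $\psi_k,\varphi_k$, $1\le k\le K$, of size at most
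\[
\Gamma\triangleq4^K/(\epsilon\,\zeta_0^{K-1}),
\]
such that for all $i$ and $k$,
\begin{align*}
\E_\theta[\psi_k(\rvy(1),\dots,\rvy(K-1))\mid\rvx(0)=i]&=1_{\{i=k\}},\\
\E_\theta[\varphi_k(\rvy(-1),\dots,\rvy(1-K))\mid\rvx(0)=i]&=1_{\{i=k\}}.
\end{align*}
\end{lemma}

\begin{pf}[Proof of Lemma~\ref{lem:ind}]
Put $g=\langle u,\Phi\rangle$, $D=\diag(d_i)$ and $B=T(D-d_kI)$. By the Markov property,
\[
(B^m\one)_i=\E_\theta\Bigl[\prod_{t=1}^m\bigl(g(\rvy(t))-d_k\bigr)\Bigm|\rvx(0)=i\Bigr].
\]
Write $\det(zI-B)=\sum_{m=0}^Kc_mz^m$. The Cayley--Hamilton formula for the adjugate is $\adj(-B)=\sum_{m=0}^{K-1}c_{m+1}B^m$. We also have $\adj(-B)=\adj(d_kI-D)\adj(T)$. The first factor equals $\omega_ke_ke_k^\top$, where $\omega_k=\prod_{i\ne k}(d_k-d_i)$. Since $T\one=\one$, the second satisfies $\adj(T)\one=\det(T)\one$. Hence
\[
\sum_{m=0}^{K-1}c_{m+1}B^m\one=\det(T)\,\omega_k\,e_k ,
\]
and we can take
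\[
\psi_k=\frac1{\det(T)\,\omega_k}\sum_{m=0}^{K-1}c_{m+1}\prod_{t=1}^m\bigl(g(y_t)-d_k\bigr).
\]
The eigenvalues of $B$ have modulus at most $\|B\|_\infty\le2$, so $|c_{m+1}|\le\binom K{m+1}2^{K-1-m}$. The product with $m$ factors has size at most $2^m$, and $|\omega_k|\ge\zeta_0^{K-1}$. This gives the bound $\Gamma$.

For $\varphi_k$, apply the same argument to the reversed chain. With $\Pi=\diag(\pi)$, its transition matrix is $\Pi^{-1}T^\top\Pi$, which has the same determinant as $T$.
\end{pf}

\begin{Theorem}[Growth of the true error]\label{thm:growth}
Let $\theta,\theta'\in\Theta_K$, $\eta=\|M(\theta)-M(\theta')\|_{H_2}$ and $C_K=4(2K)^{6K}$.

\textbf{(a)} Suppose that $\theta$ satisfies Assumption~\ref{as:data}(1)--(3), and that $r\triangleq\eta/(\delta\epsilon^2\zeta^{L})\le1/C_K$. Then, after one relabelling of the states of $\theta'$,
\[
\|T-T'\|_\infty\le C_Kr,\qquad\max_k\|\mu_k-\mu_k'\|\le C_K\zeta r .
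\]

\textbf{(b)} If both models satisfy Assumption~\ref{as:data}(1)--(2), then
\[
d_\mu(\theta,\theta')\le120K^3\bigl(\eta/(\delta\epsilon^2)\bigr)^{1/L}.
\]
\end{Theorem}

Part (a) imposes no separation, invertibility or positivity on $\theta'$. Combining it with \eqref{eq:excess} and Theorem~\ref{thm:oracle} shows that, beyond the frontier, the estimator need not know $\delta$, $\epsilon$, $\zeta$ or $t_0$.

\begin{corollary}[Parameter estimation]\label{cor:param}
Let Assumption~\ref{as:data} hold, let $\Theta$ be any set containing $\true$, for instance $\Theta_K$, and put $r=\eta_N(\alpha)/(\delta\epsilon^2\zeta^{L})$. If $C_Kr\le1$, then with probability at least $1-\alpha$, after relabelling,
\[
\|\hat T-T\|_\infty\le C_Kr,\qquad\max_k\|\hat\mu_k-\mu_k\|\le C_K\zeta r .
\]
\end{corollary}

\begin{pf}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Take $\Theta=\Theta(\delta,\epsilon,\zeta)$. Let $r$ be the ratio in Theorem~\ref{thm:growth} for the pair $(\true,\hat\theta_N)$. Integrating the tail bound of Theorem~\ref{thm:oracle} gives $\E r\le Cr_N$, with $C$ depending on $K$ and $t_0$.

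Since $d_T\le1$, part (a) gives $d_T\le\min\{1,C_Kr\}$ for every value of $r$. Part (b) reads $d_\mu\le120K^3\zeta r^{1/L}$. If $r>1/C_K$, then $r^{1/L}\le C_Kr$. Together with part (a) and $d_\mu\le2$, this shows that $d_\mu\le C'\min\{1,\zeta r,\zeta r^{1/L}\}$ in all cases, with $C'$ depending only on $K$. Both bounds are concave and nondecreasing in $r$, so Jensen's inequality concludes the proof.
\end{pf}

\section{Lower bounds for parameter estimation using Markov parameters}\label{sec:lower}

\subsection{Bound for the Kullback--Leibler divergence}

The estimator \eqref{eq:erm} sees only the empirical law of windows of length $L$. We show that, for stable predictors, the full trajectory separates two models no better than this, up to a constant. For finite $\sY$, let
\[
\Delta(\theta,\theta')^2\triangleq\sum_{|w|\le L}\bigl(P_\theta(w)-P_{\theta'}(w)\bigr)^2 .
\]
For the one-hot map, these word probabilities are among the entries of $M$, so $\Delta(\theta,\theta')\le\|M(\theta)-M(\theta')\|_{H_2}$. Let $P^N_\theta$ denote the law of $N$ consecutive outputs.

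\begin{Theorem}[Divergence bound]\label{thm:kl}
Let $\theta,\theta'\in\Theta_K$ be of class \class{} with constants $(C,\tau,p)$. There is $C_{\mathrm{KL}}$, depending only on $K,C,\tau,p$, such that for every word $w$,
\[
\sum_{y\in\sY}\bigl(P_\theta(y\mid w)-P_{\theta'}(y\mid w)\bigr)^2\le p\,C_{\mathrm{KL}}\,\Delta(\theta,\theta')^2 .
\]
Consequently, for every $N$,
\[
\KL(P^N_\theta\,\|\,P^N_{\theta'})\le C_{\mathrm{KL}}\,N\,\Delta(\theta,\theta')^2 .
\]
\end{Theorem}

Stability by itself bounds the difference between the predictors by the distance between the parameters. Near the frontier that distance is far larger than $\Delta$. The proof therefore transfers the stability to a norm built from the Markov parameters, at a cost that does not depend on the conditioning of this norm.

We use the theorem through the two-point argument. If
\begin{equation}\label{eq:two}
\Delta(\theta,\theta')\le(2C_{\mathrm{KL}}N)^{-1/2},
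\end{equation}
then Pinsker's inequality puts $P^N_\theta$ and $P^N_{\theta'}$ within total variation distance $1/2$. For any pseudometric $d$, the open balls of radius $d(\theta,\theta')/2$ around the two models are disjoint. So every estimator has error at least $d(\theta,\theta')/2$, with probability at least $1/4$, under one of the two models.

This observation and Theorem~\ref{thm:oracle} give the next corollary, which is phrased with a local version of the modulus of continuity of \citet{DL}.

\begin{corollary}[Local optimality]\label{cor:local}
Let $\Phi$ be one-hot. Let $\Theta\subseteq\Theta_K$ consist of class \class{} models with common constants that satisfy Assumption~\ref{as:data}(4). For a pseudometric $d$ and $\theta\in\Theta$, let $\omega_\theta(\eta)$ be the supremum of $d(\theta,\theta')$ over the $\theta'\in\Theta$ with $\|M(\theta)-M(\theta')\|_{H_2}\le\eta$.

\textbf{(a)} $\bP_\theta\bigl(d(\hat\theta_N,\theta)\le\omega_\theta(\eta_N(\alpha))\bigr)\ge1-\alpha$.

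\textbf{(b)} For each $v<\omega_\theta((2C_{\mathrm{KL}}N)^{-1/2})$ there is $\theta'\in\Theta$ such that every estimator has error at least $v/2$, with probability at least $1/4$, under $\theta$ or under $\theta'$.
\end{corollary}

The two arguments of $\omega_\theta$ agree up to a constant factor in $N$.

\begin{Remark}[Mixing cannot replace stability]
Let $K=2$, $T_{12}=\delta$ and $T_{22}=0.9$. State $1$ emits a fair sign, and state $2$ emits $+$ with probability $0.9$. Compare this model with the i.i.d.\ model obtained for $\delta=0$. Both have bounded mixing time and emission probabilities at least $0.1$. Since $\pi_2\le10\delta$, their laws on any fixed window differ by $O(\delta)$.

Take $N=2^{m-3}$ and $\delta=N^{-2/3}$, and let $m\to\infty$, so that $N\delta^2\to0$. In the i.i.d.\ model, a run of $m$ plus signs occurs with probability at most $1/8$. In the other model, each of $\lfloor N/m\rfloor$ disjoint blocks is such a run with conditional probability at least $\delta\,0.81^m$. As $2^{1/3}\cdot0.81>1$, some block is a run with probability tending to one. The divergence thus stays bounded away from zero, and the conclusion of Theorem~\ref{thm:kl} fails for every fixed window length.
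\end{Remark}

\subsection{Least favourable models}

\begin{lemma}\label{lem:hard}
Under Assumption~\ref{as:feat}, there are $c_K,C>0$, depending only on $K$, with the following property. For all $\delta,\epsilon,\zeta\in(0,c_K]$ there are models $\theta_a\in\Theta(\delta,\epsilon,\zeta)$, $a\in[K,K+1]$, with outputs in $\{y_+,y_-\}$, which satisfy the conditions of Lemma~\ref{lem:class}(b) and
\begin{align}
\Delta(\theta_a,\theta_{a'})&\le C\delta\epsilon^2\zeta^{L}|a-a'|,\label{eq:h1}\\
d_\mu(\theta_a,\theta_{a'})&\ge\zeta|a-a'|,\label{eq:h2}\\
d_T(\theta_a,\theta_{a'})&\ge|a-a'|/C\qquad\text{if }K\ge3.\label{eq:h3}
\end{align}
\end{lemma}

These models have one rare state, whose emission law moves with $a$. Its transitions to the other $K-1$ states move with it, according to the weights of Lagrange interpolation on those states. For $K=2$ there is a single weight, which is constant. This is why \eqref{eq:h3} needs $K\ge3$.

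\begin{pf}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take $|a-a'|=c\min\{1,r_N\}$. For a small enough $c$ depending only on $K$, inequality \eqref{eq:h1} implies \eqref{eq:two}. The two-point argument and \eqref{eq:h2}--\eqref{eq:h3} then give
\[
\mathcal R_N(d_T)\gtrsim\min\{1,r_N\},\quad\mathcal R_N(d_\mu)\gtrsim\zeta\min\{1,r_N\},
\]
the first for $K\ge3$. This proves the lower bound in \eqref{eq:mainT}, and in \eqref{eq:mainmu} when $r_N\le1$.

If $r_N>1$, put $\zeta'=\min\{c_K,\zeta r_N^{1/L}\}\ge\zeta$. Then $\Theta(\delta,\epsilon,\zeta')\subseteq\Theta(\delta,\epsilon,\zeta)$, and the value of $r_N$ for the smaller class is at least $1$. Hence $\mathcal R_N(d_\mu)\gtrsim\zeta'$.
\end{pf}

\begin{Remark}[Singular values]\label{rem:sv}
Suppose that the condition $|\det T|\ge\epsilon$ is replaced by $\sigma_{\min}(T)\ge\sigma$, with $\sigma$ small in terms of $K$. Then \eqref{eq:mainmu} holds with $\epsilon=\sigma^{K-1}$, so the frontier is $N\asymp\delta^{-2}\sigma^{-(4K-4)}\zeta^{-(4K-2)}$.

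For the upper bound, $\sigma_{\max}(T)\ge1$ gives $|\det T|\ge\sigma^{K-1}$. For the lower bound, take $\lambda=\lambda'=(1+\sqrt K)\sigma$ in Steps 1--3 of the proof of Lemma~\ref{lem:hard}. Then $\det T=\lambda^{K-1}$, and $T^{-1}=\lambda^{-1}(I-(1-\lambda)\one\pi^\top)$ has spectral norm at most $1/\sigma$.
\end{Remark}

\section{Conclusions}

We determined the learnability frontier and the minimax parameter risks of HMMs with any fixed number of states. Converting an oracle inequality into a parameter bound through the Markov parameters attains these risks, and for stable predictors it is locally optimal at every model. The results concern sample size only: we make no claim that \eqref{eq:erm} can be solved in polynomial time. The dependence of the constants on $K$ and on the mixing time has not been optimized. For continuous outputs, the emission laws are estimated in a kernel norm, and the rates in norms on densities remain to be found.

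\appendix
\section{Technical appendix}\label{app}

\begin{pf}[Proof of Lemma~\ref{lem:class}]
(a) Note that $K\le1/p$. Each $F_y$ is Lipschitz with a constant depending only on $p$, and it maps the simplex into the set where all coordinates are at least $p$. On that set, Hilbert's projective metric and the Euclidean metric are equivalent, with constants depending only on $p$. A positive diagonal matrix is an isometry of the projective metric. A matrix with entries in $[p,1]$ contracts it by a factor of at most $(1-p)/(1+p)$ \citep{Bir}. Apply the Lipschitz bound to the first letter of $w$ and the contraction to the others.

(b) Put $f_i=2\nu_i(y)\in[7/8,9/8]$. The Bayes update $s\mapsto s^+=\diag(f)s/(f^\top s)$ has derivative
\[
h\mapsto\bigl(\diag(f)h-(f^\top h)s^+\bigr)/(f^\top s).
\]
If $\one^\top h=0$, then $|f^\top h|\le\|h\|_1/8$. So the update is $10/7$-Lipschitz in $\ell_1$ on the simplex. Next, $T=\frac12\one\pi^\top+\frac12T_1$ with $T_1$ stochastic, so $T^\top$ shrinks the $\ell_1$ norm of zero-sum vectors by at least half. Thus $F_y$ is $5/7$-Lipschitz in $\ell_1$. Passing to $\ell_2$ costs a factor $\sqrt K$.
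\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:oracle}]
Let $\bar\rvz$ be the average of the $\rvz(t)$, and let $M_*=M(\true)$. The difference $\hat\cL_N(\theta)-\|\bar\rvz-M(\theta)\|_{H_2}^2$ does not depend on $\theta$. So \eqref{eq:erm} implies
\begin{equation}\label{eq:basic}
\|M(\hat\theta_N)-M_*\|_{H_2}\le2\|\bar\rvz-M_*\|_{H_2}+N^{-1/2}.
\end{equation}
We have $\|\rvz(t)\|_{H_2}\le B\triangleq2^{L/2}$. Put $m=L+t_0$. If $N<m$, then $\eta_N(\alpha)\ge2B$ and there is nothing to prove.

Otherwise, consider the Doob martingale of $S=\sum_t(\rvz(t)-M_*)$ obtained by revealing the pairs $(\rvx(t),\rvy(t))$ in blocks of $m$ times. It has $J\le2N/m$ increments. Consider the block $(s,s+m]$. Windows that end by time $s$ contribute nothing to its increment. At most $m+L$ windows meet the block, and each contributes at most $2B$. A window that starts at time $s+m+j$, $j\ge1$, contributes at most $2B\,2^{-\lfloor j/t_0\rfloor}$, by Assumption~\ref{as:data}(4). The increment is therefore at most $2B(m+L+2t_0)\le6Bm$ in norm.

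A Hilbert-valued martingale that starts at $0$ and has $J$ increments of norm at most $c$ satisfies $\bP(\|S\|\ge x)\le2\exp(-x^2/(2Jc^2))$ \citep{Pin}. Since $N-L+1\ge N/2$, with probability at least $1-\alpha$,
\[
\|\bar\rvz-M_*\|_{H_2}\le24B\sqrt{m\ln(2/\alpha)/N}.
\]
Substitute this into \eqref{eq:basic} and use \eqref{eq:excess}.
\end{pf}

\begin{lemma}\label{lem:dir}
Let $\mathcal V\subset\sH$ be a nonempty set of at most $K^2/2$ nonzero vectors whose span has dimension at most $K$. Then there is a unit vector $u$ with $|\langle u,v\rangle|\ge\|v\|/K^3$ for all $v\in\mathcal V$.
\end{lemma}

\begin{pf}[Proof of Lemma~\ref{lem:dir}]
Let $G$ be a standard Gaussian vector in the span. Each event $|\langle G,v\rangle|<\|v\|/K^2$ has probability at most $0.8/K^2$, and $\bP(\|G\|>K)\le1/K$. These probabilities sum to at most $0.9$. Take $u=G/\|G\|$ at an outcome outside all these events.
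\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:growth}(a)]
Apply Lemma~\ref{lem:dir} to the vectors $\mu_i-\mu_j$, $i<j$, and then Lemma~\ref{lem:ind} with $\zeta_0=\zeta/K^3$. Put
\[
\rho=K\Gamma^2\eta/\delta,\qquad\xi=8K\rho/\zeta_0=8\cdot16^KK^{6K-1}r .
\]
Then $4\rho\le\zeta\xi\le\xi\le C_Kr/16\le1/16$. In this proof, norms of matrices and of vectors in $\reals^K$ are $\|\cdot\|_\infty$.

\emph{Step 1: an approximate similarity.} We evaluate the state indicators of $\theta$ under $\theta'$. Define $K\times K$ matrices by
\begin{align*}
U_{ki}&=\pi_k^{-1}\E_{\theta'}[\varphi_k(\rvy(-1),\dots,\rvy(1-K))1_{\{\rvx(0)=i\}}],\\
V_{il}&=\E_{\theta'}[\psi_l(\rvy(1),\dots,\rvy(K-1))\mid\rvx(0)=i],\\
W_{il}&=\E_{\theta'}[\psi_l(\rvy(0),\dots,\rvy(K-2))\mid\rvx(0)=i].
\end{align*}
If $\pi'_i=0$, the conditioning means that the chain is started at $i$. We have $V=T'W$. With $\theta$ in place of $\theta'$, the three matrices would be $I$, $I$ and $T^{-1}$.

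For a unit vector $h\in\sH$, put $D_h=\diag(\langle h,\mu_i\rangle)$ and $D'_h=\diag(\langle h,\mu'_i\rangle)$. Past outputs, the present output and future outputs are independent given $\rvx(0)$. Therefore each entry in row $k$ of $UV$, $UD'_hV$, $UW$ or $U\one$ is $\pi_k^{-1}$ times the $\theta'$-expectation of a function of $\rvy(1-K),\dots,\rvy(K-1)$ of size at most $\Gamma^2$. By \eqref{eq:test},
\begin{align*}
UV&=I+E_0,& UD'_hV&=D_h+E_h,\\
UW&=T^{-1}+E_1,& U\one&=\one+e,
\end{align*}
where $E_0,E_h,E_1,e$ have norm at most $\rho$. In particular $V$ is invertible, and hence so are $T'$ and $W$. Put $R=V^{-1}=(I+E_0)^{-1}U$. Then
\begin{equation}\label{eq:sim}
\|RD'_hR^{-1}-D_h\|\le4\rho,\qquad\|R\one-\one\|\le4\rho .
\end{equation}
The matrix $S=RT'R^{-1}=W^{-1}V$ satisfies $(UW)S=UV$. Multiplying on the left by $T$ gives $(I+TE_1)S=T+TE_0$. Since $\|T\|=1$,
\begin{equation}\label{eq:simT}
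\|S-T\|=\|(I+TE_1)^{-1}T(E_0-E_1T)\|\le4\rho .
\end{equation}

\emph{Step 2: emission laws.} Use \eqref{eq:sim} with $h=u$. The discs of radius $4\rho$ around the $d_k$ are disjoint. By Gershgorin's theorem, each contains exactly one eigenvalue of $RD'_uR^{-1}$. Relabel $\theta'$ so that $d'_k=\langle u,\mu'_k\rangle$ lies in the $k$th disc. This only permutes the columns of $R$.

The $k$th column $R_k$ is an eigenvector for $d'_k$. For $i\ne k$, coordinate $i$ of the eigenvector equation gives
\[
(\zeta_0/2)|R_{ik}|\le|d'_k-d_i|\,|R_{ik}|\le4\rho\|R_k\|.
\]
Since $8\rho/\zeta_0<1$, it follows that $\|R_k\|=|R_{kk}|$ and $|R_{ik}|\le(\xi/K)|R_{kk}|$ for $i\ne k$.

For any unit vector $h$, the column $R_k$ is also an eigenvector of $RD'_hR^{-1}$, with eigenvalue $\langle h,\mu'_k\rangle$. Coordinate $k$ of that equation and \eqref{eq:sim} give $|\langle h,\mu'_k-\mu_k\rangle|\le4\rho$. Hence $\|\mu'_k-\mu_k\|\le4\rho\le C_K\zeta r$.

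\emph{Step 3: transition matrix.} By Step 2, $R=(I+X)R_0$, with $R_0$ diagonal and $\|X\|\le\xi$. From
\[
R_0\one-\one=(I+X)^{-1}(R\one-\one-X\one)
\]
we get $\|R_0-I\|\le2\xi/(1-\xi)$, and so $\|R-I\|\le4\xi\le1/4$. Finally,
\[
T'-T=R^{-1}\bigl((S-T)R+T(R-I)-(R-I)T\bigr).
\]
By \eqref{eq:simT}, its norm is at most $\frac43(\frac54\xi+8\xi)\le13\xi\le C_Kr$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:growth}(b)]
\emph{Step 1: comparison of moments.} Fix a unit vector $u$, and define $g$, $d_i$ and $D$ as in the proof of Lemma~\ref{lem:ind}. Primes denote the same objects for $\theta'$, and never derivatives. For complex $x$ with $|x|=2$, put $B=T(xI-D)$ and
\[
Q(x)=\prod_i(x-d_i),\qquad G(x)=\sum_i\frac{\pi_i}{x-d_i}.
\]
The number $m_j=\pi^\top B^j\one$ is the expectation of $\prod_{t=1}^j(x-g(\rvy(t)))$. By \eqref{eq:test}, $|m_j-m'_j|\le3^j\eta$ for $j\le L$.

As a formal power series, $\sum_jm_jz^j=n(z)/q(z)$, where
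\[
q(z)=\det(I-zB),\qquad n(z)=\pi^\top\adj(I-zB)\one .
\]
These polynomials have degrees at most $K$ and $K-1$. The coefficient of $z^K$ in $q$ is $(-1)^K\det(T)Q(x)$. Since $\adj(B)\one=\det(T)\adj(xI-D)\one$, the coefficient of $z^{K-1}$ in $n$ is $(-1)^{K-1}\det(T)Q(x)G(x)$.

Now compare the coefficients of $z^{L}$ in
\[
nq'-n'q=qq'\sum_j(m_j-m'_j)z^j .
\]
On the left it is $-\det(T)\det(T')QQ'(G-G')$. Since $\|B\|_\infty\le3$, the absolute values of the coefficients of $q$ sum to at most $4^K$, and likewise for $q'$. So the coefficient on the right is at most $4^{2K}3^{L}\eta$ in modulus. As $|Q|,|Q'|\ge1$ on the circle $|x|=2$, we obtain $|G-G'|\le12^{2K}\eta/(3\epsilon^2)$ there. By Cauchy's formula, every polynomial $f$ satisfies
\begin{equation}\label{eq:mom}
\Bigl|\sum_i\pi_if(d_i)-\sum_i\pi'_if(d'_i)\Bigr|\le\frac{12^{2K}\eta}{\epsilon^2}\max_{|x|=2}|f(x)| .
\end{equation}

\emph{Step 2: choice of the polynomial.} Let $v=d_\mu(\theta,\theta')$, and assume $v>0$. By symmetry, we may assume that some $\mu_k$ is at distance at least $v$ from every $\mu'_j$. Lemma~\ref{lem:dir} gives $u$ with $|d_k-d'_j|\ge v/K^3$ for all $j$. Note that $v/K^3\le1$.

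List in increasing order the distinct values $d_i$ at which $Q'\ne0$. Whenever $Q'$ has opposite signs at two consecutive values, choose a root $d'_j$ between them and multiply by one more factor $x-d'_j$. At most $K-1$ factors are added to $Q'$ in this way. The resulting polynomial $f$ is a product of at most $L$ factors $x-d'_j$. It vanishes at every $d'_j$, and its nonzero values at the $d_i$ have a common sign.

The left side of \eqref{eq:mom} is thus at least $\delta(v/K^3)^L$, while $|f|\le3^L$ on the circle. Hence $v\le K^3(36^{2K}\eta/(\delta\epsilon^2))^{1/L}$, and $36^{2K/L}\le36^{4/3}\le120$.
\end{pf}

For Theorem~\ref{thm:kl} we run the two models side by side. Put $n=2K$ and
\[
\bar A_y=A_y\oplus A'_y,\quad c=(\one,-\one),\quad z_0=(\pi,\pi'),
\]
so that $P_\theta(w)-P_{\theta'}(w)=c^\top\bar A_wz_0$. With $\gamma=1/(3n^{3/2})$, define a discounted $H_2$ seminorm on $\reals^n$ by
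\[
\cN(z)^2\triangleq\sum_w\gamma^{2|w|}(c^\top\bar A_wz)^2,
\]
where the sum is over all finite words. For each $m$ we have $\sum_{|w|=m}|c^\top\bar A_wz|\le\|z\|_1$. Therefore
\begin{equation}\label{eq:N}
\begin{gathered}
|c^\top z|\le\cN(z)\le2\|z\|_1,\\
\gamma^2\sum_y\cN(\bar A_yz)^2=\cN(z)^2-(c^\top z)^2 .
\end{gathered}
\end{equation}

\begin{lemma}[Short words suffice]\label{lem:window}
$\cN(z_0)\le2\Delta(\theta,\theta')$.
\end{lemma}

\begin{pf}[Proof of Lemma~\ref{lem:window}]
Choose orthonormal coordinates in which $\cN(z)^2=\sum_{i\le k}s_i^2z_i^2$, with $s_1\ge\dots\ge s_k>0$ and $k\le n$. By \eqref{eq:N}, the kernel of $\cN$ is invariant under each $\bar A_y$. So $\gamma\bar A_y$ acts on the vector $\xi=(s_iz_i)_{i\le k}$ by a matrix $B_y$, with entries $\gamma(\bar A_y)_{ij}s_i/s_j$.

For a family $X=(X_y)$ of matrices, put $\|X\|^2=\sup_{\|\xi\|_2=1}\sum_y\|X_y\xi\|_2^2$. The product of two families is the family of all pairwise products, and this norm is submultiplicative. By \eqref{eq:N}, $\|B\|\le1$.

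Let $E_y$ be the part of $B_y$ with $i\ge j$. There $s_i/s_j\le1$, so
\[
\|E\|^2\le\gamma^2\sum_y\|\bar A_y\|_F^2\le\gamma^2n=(3n)^{-2}.
\]
The matrices $B_y-E_y$ are strictly upper triangular, so $(B-E)^n=0$. Expanding this product gives $\|B^n\|\le(1+\frac1{3n})^n-1\le1/2$. Thus the words of length at least $n$ contribute at most $\cN(z_0)^2/4$ to $\cN(z_0)^2$. The other words have length at most $L$ and contribute at most $\Delta^2$.
\end{pf}

\begin{lemma}[Change of norm]\label{lem:norms}
Let $|\cdot|$ and $\|\cdot\|_*$ be Euclidean norms on a space of dimension at most $n$, and let $R\ge1$. There is a norm with
\[
\|h\|_\circ\le\|h\|_*\le(2nR)^n\|h\|_\circ
\]
such that every linear map $B$ with operator norms $|B|\le1/(2n)$ and $\|B\|_*\le R$ satisfies $\|B\|_\circ\le1/2$.
\end{lemma}

\begin{pf}[Proof of Lemma~\ref{lem:norms}]
Choose coordinates with $|h|^2=\sum h_i^2$ and $\|h\|_*^2=\sum s_i^2h_i^2$, where $s_1\le s_2\le\cdots$. Put
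\[
\tilde s_1=s_1,\qquad\frac{\tilde s_{i+1}}{\tilde s_i}=\max\Bigl\{1,\frac{s_{i+1}}{2nR\,s_i}\Bigr\},
\]
and $\|h\|_\circ^2=\sum\tilde s_i^2h_i^2$. Then $\tilde s_i\le s_i\le(2nR)^n\tilde s_i$.

We claim that $|B_{ij}|\tilde s_i/\tilde s_j\le1/(2n)$ for all $i,j$, which proves the lemma. If $\tilde s_i\le\tilde s_j$, this follows from $|B_{ij}|\le1/(2n)$. Otherwise $i>j$, and at least one of the consecutive ratios between $j$ and $i$ was divided by $2nR$, while none was increased. So $\tilde s_i/\tilde s_j\le s_i/(2nRs_j)$, and the claim follows from $|B_{ij}|s_i/s_j\le R$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:kl}]
Let $\mathcal Z$ be the product of two probability simplices. It has Euclidean diameter $2$. For $z=(s,s')\in\mathcal Z$, put $\bar F_w(z)=(F_w(s),F'_w(s'))$. We regard the derivative $\mathrm D\bar F_w(z)$ as a linear map on the tangent space of $\mathcal Z$. Let $\ell$ be the least positive integer with $C\tau^\ell\le1/(2n)$, and call a word of length $\ell$ a \emph{block}. For every block $w$, stability gives $\|\mathrm D\bar F_w(z)\|_2\le1/(2n)$ on $\mathcal Z$.

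\emph{Step 1: short words.} Let $|w|\le\ell$, $\sigma=\one^\top A_ws$ and $\sigma'=\one^\top A'_ws'$. Both numbers are at least $p^\ell$, and $\sigma-\sigma'=c^\top\bar A_wz$. Hence
\[
\bar F_w(z)=\frac1\sigma\bar A_wz+(c^\top\bar A_wz)\,\frac{(0,A'_ws')}{\sigma\sigma'} .
\]
The functions $1/\sigma$ and $(0,A'_ws')/(\sigma\sigma')$ and their derivatives are bounded on $\mathcal Z$ in terms of $K,p,\ell$. By \eqref{eq:N}, $|c^\top\bar A_wh|\le\cN(\bar A_wh)\le\gamma^{-\ell}\cN(h)$ for all $h\in\reals^n$. The product rule now gives $R\ge1$, depending only on $K,p,\ell$, such that
\begin{equation}\label{eq:R}
\begin{aligned}
\cN(\bar F_w(z))&\le R\,\cN(z),\\
\cN(\mathrm D\bar F_w(z)h)&\le R\bigl(\cN(h)+\cN(z)\|h\|_2\bigr).
\end{aligned}
\end{equation}

\emph{Step 2: long words.} Let $m_k$ be the maximum of $\cN(\bar F_w(z_0))$ over the words $w$ made of at most $k$ blocks. If $m_0=0$, then all $m_k$ vanish by \eqref{eq:R}. Otherwise fix $k$, and put
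\begin{align*}
\|h\|_*^2&=\cN(h)^2+m_k^2\|h\|_2^2,\\
\mathcal Z_k&=\{z\in\mathcal Z:\cN(z)\le m_k\}.
\end{align*}
By \eqref{eq:R}, $\|\mathrm D\bar F_w(z)\|_*\le3R$ for all blocks $w$ and all $z\in\mathcal Z_k$. Apply Lemma~\ref{lem:norms} with $3R$ in place of $R$. Since $\mathcal Z_k$ is convex, $\bar F_w$ is $\frac12$-Lipschitz on $\mathcal Z_k$ in the norm $\|\cdot\|_\circ$, for every block $w$.

Take blocks $w_0,\dots,w_k$, and apply $w_1,\dots,w_k$ in turn to the two points $z_0$ and $\bar F_{w_0}(z_0)$. Before each application, both current points are images of $z_0$ under at most $k$ blocks, so they lie in $\mathcal Z_k$. The initial distance satisfies
\[
\|\bar F_{w_0}(z_0)-z_0\|_*\le(R+1)m_0+2m_k\le4Rm_k .
\]
Consequently
\[
\cN\bigl(\bar F_{w_0\dots w_k}(z_0)-\bar F_{w_1\dots w_k}(z_0)\bigr)\le C_12^{-k}m_k,
\]
where $C_1=4R(6nR)^n$. Thus $m_{k+1}\le(1+C_12^{-k})m_k$. The infinite product $C_2=\prod_{k\ge0}(1+C_12^{-k})$ is finite, and $m_k\le C_2m_0$ for all $k$.

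\emph{Step 3: conclusion.} Any word consists of blocks followed by fewer than $\ell$ letters. By \eqref{eq:R} and Lemma~\ref{lem:window}, $\cN(\bar F_w(z_0))\le2RC_2\Delta$ for all $w$. Moreover,
\[
P_\theta(y\mid w)-P_{\theta'}(y\mid w)=c^\top\bar A_y\bar F_w(z_0).
\]
The sum over $y$ of the squares of these numbers is at most $\gamma^{-2}\cN(\bar F_w(z_0))^2$. This proves the first claim, with $C_{\mathrm{KL}}=(2RC_2/\gamma)^2/p$. The second follows from the chain rule, because the divergence between two conditional laws is at most their $\chi^2$ divergence and $P_{\theta'}(y\mid w)\ge p$.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:hard}]
All constants in this proof depend only on $K$.

\emph{Step 1: the states.} Let $p_0=1,p_1,\dots,p_{K-2}$ be the orthonormal polynomials of the uniform law on $\{1,\dots,K-1\}$, and let $J_0$ be its Jacobi matrix. This matrix is symmetric and tridiagonal, of order $K-1$, with positive off-diagonal entries $b_1,\dots,b_{K-2}$ and eigenvalues $1,\dots,K-1$. For $a\in[K,K+1]$ and $|b|\le1/4$, put
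\[
J=\begin{bmatrix}J_0&b\,e_{K-2}\\ b\,e_{K-2}^\top&a\end{bmatrix},
\]
with rows and columns indexed by $0,\dots,K-1$. Its eigenvalues $d_1<\dots<d_K$ are within $1/4$ of $1,\dots,K-1,a$, so they are $\frac12$-separated. Let $v_i$ be unit eigenvectors, and put $\pi_i=v_i(0)^2$. Since the eigenvalues are simple, $d_i$ and $\pi_i$ are smooth functions of $(a,b)$. At $b=0$ we have $\pi_K=0$ and $\pi_i=1/(K-1)$ for $i<K$.

The first $K-1$ rows of $Jv_i=d_iv_i$ give
\begin{gather*}
v_i(m)=v_i(0)\,p_m(d_i)\quad(m\le K-2),\\
b\,v_i(K-1)=v_i(0)\,q(d_i),
\end{gather*}
where $q$ is a fixed nonzero multiple of $\prod_{j<K}(x-j)$. For $b>0$ this forces $v_i(0)\ne0$, and we take $v_i(0)>0$. The last row reads $(d_i-a)v_i(K-1)=b\,v_i(K-2)$, so $|v_i(K-1)|\le2b$ for $i<K$.

Put $z_i=v_i(K-1)/v_i(0)$. It follows that there is $b_0>0$ such that, for $0<b\le b_0$,
\begin{equation}\label{eq:vi}
\begin{gathered}
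v_K(K-1)^2\ge\tfrac12,\quad\pi_K\asymp b^2,\quad|z_K|\lesssim1/b,\\
\pi_i\ge1/(2K),\quad|z_i|\lesssim b\qquad(i<K).
\end{gathered}
\end{equation}
In particular, $|z_iz_j|\le C_1$ for $i\ne j$ and some constant $C_1$. We choose $b=C_2\sqrt\delta$, with $C_2$ large enough that $\pi_K\ge\delta$. If $c_K$ is small, then $b\le b_0$ and $\min_i\pi_i\ge\delta$.

\emph{Step 2: transitions and emissions.} Let $0<\lambda'\le\lambda\le\lambda_0\triangleq1/(2+2C_1)$. With $O=[v_1,\dots,v_K]$ and $\Pi=\diag(\pi)$, put
\[
\Lambda=\diag(1,\lambda,\dots,\lambda,\lambda'),\quad T=\Pi^{-1/2}O^\top\Lambda O\,\Pi^{1/2}.
\]
Since $O^\top e_0=\Pi^{1/2}\one$, we have $T\one=\one$ and $\pi^\top T=\pi^\top$. Also $\det T=\lambda^{K-2}\lambda'$. The entries of $T$ can be written in two ways:
\begin{align}
T_{ij}&=(1-\lambda)\pi_j+\lambda1_{\{i=j\}}-(\lambda-\lambda')\pi_jz_iz_j,\label{eq:T1}\\
T_{ij}&=(1-\lambda)\pi_j+\lambda'1_{\{i=j\}}\notag\\
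&\qquad+(\lambda-\lambda')\pi_j\sum_{m=0}^{K-2}p_m(d_i)p_m(d_j).\label{eq:T2}
\end{align}
We have $\pi_iz_i^2\le1$, and $|z_iz_j|\le C_1$ for $i\ne j$. So \eqref{eq:T1} gives $T_{ij}\ge\pi_j/2$. Hence $T$ is stochastic and satisfies Assumption~\ref{as:data}(4) for every $t_0\ge1$.

Let $\nu_i(y_\pm)=(1\pm4\zeta d_i)/2$. If $4c_K(K+2)\le1/8$, the conditions of Lemma~\ref{lem:class}(b) hold. The points $\mu_i$ lie on a line that does not depend on $a$, and $\|\mu_i-\mu_j\|\ge2\zeta|d_i-d_j|\ge\zeta$. The extreme point is $\mu_K$, and $\partial_ad_K=v_K(K-1)^2\ge1/2$ by \eqref{eq:vi}. This proves \eqref{eq:h2}.

\emph{Step 3: word probabilities.} Identify $y_\pm$ with $\pm1$. Since $O\diag(d_i)O^\top=J$, a word $w$ of length $m$ has probability
\[
2^{-m}e_0^\top(I+4\zeta w_1J)\Lambda(I+4\zeta w_2J)\cdots\Lambda(I+4\zeta w_mJ)e_0 .
\]
Expand this product as a sum over paths on $\{0,\dots,K-1\}$ from $0$ to $0$ with steps of length at most one. Only the last diagonal entry of $J$ depends on $a$. A path that uses this entry needs $K-1$ steps up, one step in place and $K-1$ steps down. So the probability does not depend on $a$ if $m<L$. If $m=L$, exactly one path uses the entry, and it collects each of $\Lambda_{11},\dots,\Lambda_{K-1,K-1}$ twice. For $|w|=L$ we get
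\begin{multline}\label{eq:exact}
|P_{\theta_a}(w)-P_{\theta_{a'}}(w)|\\
=(2\zeta)^L(b_1\cdots b_{K-2}\,b)^2(\det T)^2|a-a'| .
\end{multline}

\emph{Step 4: separation of the transition matrices.} Now take $\lambda=\lambda_0$ and $\lambda'=\epsilon/\lambda_0^{K-2}$, which is at most $\lambda_0/2$ if $c_K$ is small. Then $\det T=\epsilon$, so $\theta_a\in\Theta(\delta,\epsilon,\zeta)$, and \eqref{eq:exact} gives \eqref{eq:h1}.

Let $K\ge3$. Formula \eqref{eq:T2} defines a smooth function of $(a,b,\lambda')$, including at $b=0$ and $\lambda'=0$. Let $\ell_1,\dots,\ell_{K-1}$ be the Lagrange basis for the nodes $1,\dots,K-1$. At $b=0$, orthonormality gives $\pi_j\sum_mp_m(x)p_m(j)=\ell_j(x)$ for $j<K$. The only entries that then depend on $a$ are
\[
T_{Kj}=\frac{1-\lambda}{K-1}+(\lambda-\lambda')\ell_j(a),\qquad j<K .
\]
Since $\sum_j\ell_j=1$, at $b=0$ we obtain
\[
\partial_a\|T\|_F^2=(\lambda-\lambda')^2\sum_{j<K}\partial_a\bigl(\ell_j(a)^2\bigr).
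\]
Each $\ell_j$ has degree $K-2\ge1$, and all its roots lie in $[1,K-1]$. So the right side is positive on the compact set $a\in[K,K+1]$, $\lambda'\in[0,\lambda_0/2]$. By uniform continuity, after decreasing $b_0$ and $c_K$, we have $\partial_a\|T\|_F^2\ge c>0$ for all $b\le b_0$.

The quantity $\|T\|_F^2$ is invariant under relabelling. For any two stochastic matrices it therefore differs by at most $2Kd_T$. This proves \eqref{eq:h3}.
\end{pf}

\end{document}
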